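# Polylogarithmic Box Contents for Almost Surely Consistent Regression from Nested Partitions

Claude

*Autonomous unpublished manuscript*

We study within-box means over nested, shrinking, data-dependent partitions of $\mathbb R^d$ into polyhedra with boundedly many faces. Gordon and Olshen proved almost sure convergence at a random test point when $E\{|Y|^p\}<\infty$, $p>1$, and its box eventually holds at least $k(n)$ observations, where $k(n)/(n^{1/p}\log n)\to\infty$. We replace $n^{1/p}\log n$ by an explicit polylogarithmic rate. Its order is best possible for $p<2$, and also for $p\ge2$ when $d\ge3$ and twelve faces are allowed. For axis-parallel boxes the exact order is $(\log n)^{1/(p-1)}$ for every $p>1$ and every $d$.

*Key words and phrases:* recursive partitioning, tree-structured regression, almost sure convergence, minimum leaf size.

## 1. Introduction and Summary

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed, with $X\in\mathbb R^d$ and $Y$ real, and let $h(x)=E\{Y\mid X=x\}$. A partitioning scheme uses the first $n$ observations, responses included, to divide $\mathbb R^d$ into boxes. It estimates $h(x)$ by the mean $\hat h_n(x)$ of the responses in the box of $x$. We ask how many observations that box must hold for $\hat h_n(X)$ to tend almost surely to $h(X)$.

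Suppose that the partitions are nested, that the box of $X$ shrinks, and that it eventually holds at least $k(n)$ observations. The main theorem of Gordon and Olshen [9, Theorem 3.6] gives convergence if $E\{|Y|^p\}<\infty$ for some $p>1$ and $k(n)/(n^{1/p}\log n)\to\infty$. In Section 3 we prove, under otherwise identical hypotheses, that $\liminf k(n)/\kappa_p(n)>0$ is enough. Here $\kappa_p(n)=K_p(\log n)$ and

$$
K_p(v)=\begin{cases} v^{1/(p-1)}, & 1<p<2,\\ v\log v, & p=2,\\ v(\log v)^{1/(p-1)}/\log\log v, & p>2.\end{cases}\tag{1.1}
$$

With a finite variance, for example, $\log n\log\log n$ observations take the place of more than $\sqrt n\log n$.

Section 4 treats axis-parallel boxes. There $(\log n)^{1/(p-1)}$ observations suffice for every $p>1$. If $k(n)$ is a power of $n$, the moment $E\{|Y|\log^+|Y|\}$ suffices.

Sections 5 and 6 contain converses. Convergence can fail with probability one whenever $k(n)=o((\log n)^{1/(p-1)})$, even on the line. For $p\ge2$ it can fail whenever $k(n)=o(\kappa_p(n))$, provided $d\ge3$ and boxes may have twelve faces. Thus the iterated logarithms in (1.1) are needed in the generality of [9]. No $k(n)=o(n)$ works for all integrable $Y$.

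We know of no earlier weakening of the condition on $k(n)$ in the full setting of [9]. Olshen [12] showed that nesting cannot simply be dropped. The consistency theorems of Breiman et al. [6] and Nobel [11] concern integrated error. Bettinger, Portier, and Saumard [3] obtain pointwise consistency for adaptive cells with $\log n=o(k(n))$, assuming sub-Gaussian noise and a Lipschitz $h$. Bladt and Lemvig [4] treat honest trees with a regular design density; with four moments their cells are polynomially large. Algoet and Györfi [1] and Walk [15] need only a first moment, but their partitioning estimators are modified and their partitions are not adaptive. We keep the plain mean, allow splits to depend on the responses, and assume nothing about the law of $X$ or the smoothness of $h$.

Nesting is used twice in the main proof. It limits the probability of the set that one large response can spoil. It also limits the effect of adaptation. A box can collect many moderately large responses only if it was cut from a much larger box, and a decreasing sequence of boxes cannot undergo many such collapses.

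## 2. Preliminaries

We use the definitions of [9]. Fix $d_1\ge d+1$. A *box* is the solution set in $\mathbb R^d$ of at most $d_1$ linear inequalities, strict or not. It is *basic* if each inequality involves one coordinate. The boxes have finite Vapnik–Chervonenkis dimension $V$.

Let $\mathscr S_n$ be the $\sigma$-field of the first $n$ observations. A *scheme* is a sequence of finite partitions $Q^{(n)}$ into boxes, with $Q^{(n)}$ depending measurably on $\mathscr S_n$. Write $B_n(x)$ for the box of $Q^{(n)}$ containing $x$, $F$ for the law of $X$, and $\hat F_n$ for the empirical law. Put

$$\mu(B)=E\{YI_B(X)\},\qquad S_n(B)=\sum_{l\le n}Y_lI_B(X_l).$$

Let $k(n)$ be positive and nondecreasing. With $B=B_n(x)$, the estimator is $\hat h_n(x)=S_n(B)/(n\hat F_n(B))$ if $n\hat F_n(B)\ge k(n)$, and $0$ otherwise. We call the scheme *admissible* if the following hold.

(2.1) $Q^{(n+1)}$ refines, or equals, $Q^{(n)}$.

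(2.2) The diameter of $B_n(X)\cap\operatorname{supp}F$ tends to $0$ in probability.

(2.3) Almost surely, $n\hat F_n(B_n(X))\ge k(n)$ for all large $n$.

These are conditions (3.9), (3.8), and (3.11) of [9]. Decreasing $k$ preserves admissibility and almost surely changes only finitely many of the $\hat h_n(X)$.

"Almost surely" refers jointly to the training sequence and $X$; Fubini's theorem lets us fix either one. Suprema over boxes are universally measurable, since boxes have a finite-dimensional Borel parametrization. Constants $c,C$ may change from line to line and may depend on $d,d_1,p$. Constants $C_\varepsilon$ may also depend on $\varepsilon$. *Block $j$* is the set of integers in $(2^j,2^{j+1}]$.

**2.4. Lemma.** *Assume (2.1) and (2.2). If $W$ is an integrable function of $(X,Y)$ and $\Lambda(B)=E\{WI_B(X)\}$, then $\Lambda(B_n(X))/F(B_n(X))\to E\{W\mid X\}$ almost surely.*

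This is the martingale argument of [9, Lemma 3.13]. Once the training sequence is fixed, the partitions form a filtration that generates the Borel sets up to $F$-null sets.

Call a sequence of random finite measures $\nu_j$, determined by the training sequence, *negligible* if $\sum_j2^{-j}\nu_j(\mathbb R^d)<\infty$ almost surely.

**2.5. Lemma.** *Assume (2.1). If $(\nu_j)$ is negligible, then almost surely $\nu_j(B_n(X))=o(2^jF(B_n(X)))$ as $j\to\infty$, uniformly in $n$.*

*Proof.* Fix the training sequence and $\lambda>0$. Consider the boxes of $\bigcup_nQ^{(n)}$ with $\nu_j(B)>\lambda2^jF(B)$. Each lies in a maximal one, and the maximal ones are disjoint. Their union therefore has $F$-measure at most $2^{-j}\nu_j(\mathbb R^d)/\lambda$. Apply the Borel–Cantelli lemma. ∎

The next result follows from the relative deviation inequalities of Vapnik and Chervonenkis [5, Theorem 5.1], with error probability $n^{-2}$.

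**2.6. Theorem.** *Almost surely, for all large $n$, all boxes $B$, and all intervals $I$,*

$$\Big|\sum_{l\le n}I_B(X_l)I_I(Y_l)-nP(X\in B,Y\in I)\Big|\le C\big(\sqrt{nF(B)\log n}+\log n\big).$$

Integrating over level sets shows that, for all $t$ and all intervals $I\subset[0,t]$ as well,

$$\Big|\sum_{l\le n}Y_lI_B(X_l)I_I(Y_l)-nE\{YI_B(X)I_I(Y)\}\Big|\le Ct\big(\sqrt{nF(B)\log n}+\log n\big).\tag{2.7}$$

Both of our convergence theorems will be reduced to the statement

$$S_n(B)-n\mu(B)=o\big(nF(B)+k(n)\big)\quad\text{almost surely, where }B=B_n(X).\tag{2.8}$$

**2.9. Lemma.** *Let the scheme be admissible and $Y$ integrable. If (2.8) holds with $Y$ replaced in $S_n$ and $\mu$ by each of $Y^+$, $Y^-$, and $1$, then $\hat h_n(X)\to h(X)$ almost surely.*

*Proof.* The case of the constant $1$, together with (2.3), gives $k(n)=O(nF(B))$ and $\hat F_n(B)/F(B)\to1$. Hence $\hat h_n(X)=\mu(B)/F(B)+o(1)$, and Lemma 2.4 applies. ∎

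In the proofs of Sections 3 and 4, $Y$ accordingly stands for a nonnegative function of the original response. The partitions and the $\mathscr S_n$ are unchanged.

## 3. Almost Sure Convergence for General Boxes

**3.1. Theorem.** *Assume that the scheme is admissible, that $E\{|Y|^p\}<\infty$ for some $p>1$, and that*

$$\liminf_{n\to\infty}k(n)/\kappa_p(n)>0.$$

*Then $\hat h_n(X)$ tends to $h(X)$ almost surely.*

The proof occupies five lemmas. The first is a uniform inequality whose cost depends only on the content of an enclosing set. It uses an enlarged ghost sample, a device I know from Devroye [7]. Write $\psi(y)=y/\log y$, which increases on $[3,\infty)$.

**3.2. Lemma.** *Let $(X_l,Z_l)$, $l\le m$, be independent copies of $(X,Z)$, where $Z\in\{0\}\cup[3,t]$ and $t\ge3$. Let $A$ be a fixed Borel set, $\rho=\lceil2t^{p-1}\rceil$, and $\beta>0$. With probability at least $1-C(1+\rho mF(A))^Ve^{-\beta}$, every box $B\subset A$ satisfies*

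$$\sum_{l\le m}Z_lI_B(X_l)\le2mE\{Z^pI_B(X)\}+\frac{2\beta\,\psi(t)}{p-1}.$$

*Proof.* Put $\theta=(p-1)/\psi(t)$ and $g_B=\theta ZI_B(X)$. Since $e^{\theta z}\le z^{p-1}$ on $[3,t]$,

$$e^{g_B}-1\le\theta Z^pI_B(X)\le\rho g_B/2.\tag{3.3}$$

Make the sample the first column of an $m\times\rho$ array $(\xi_{la})$ of independent copies of $(X,Z)$. Set

$$w_l=\rho^{-1}\sum_a\big(e^{g_B(\xi_{la})}-1\big),\qquad T_B=\sum_l\big(g_B(\xi_{l1})-w_l\big).$$

Independent uniform permutations of the rows' entries preserve the law of the array. The average of $e^{T_B}$ over these permutations is $\prod_l(1+w_l)e^{-w_l}\le1$.

The boxes in $A$ pick out at most $(1+M)^V$ subsets of the array, where $M$ is the number of entries in $A$. As $M$ is binomial,

$$E\{\sup_Be^{T_B}\}\le E\{(1+M)^V\}\le C(1+\rho mF(A))^V.$$

By (3.3), the conditional mean of $T_B$ given the first column is at least $\frac12\sum_lg_B(\xi_{l1})-m\theta E\{Z^pI_B(X)\}$. Jensen's and Markov's inequalities finish the proof. ∎

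Through Lemma 3.8 we assume that $Y\in\{0\}\cup[3,\infty)$, and we fix $\varepsilon\in(0,1)$. Put

$$\Lambda(B)=E\{Y^pI_B(X)\},\qquad A_j(x)=B_{2^j}(x),\qquad k_j=K_p(j),$$

$$a=p/(p-1),\qquad b=2a+7,\qquad u_j=\lceil2\log_2j\rceil.$$

We consider only $j$ beyond a large power of two. Then $k_j$ increases, $u_j\le j/2$, and $\max(j,j^{1/(p-1)})\le k_j\le j^a$. In particular, at most $z^{p-1}$ indices $j$ have $k_j<z$.

For $0\le u\le u_j$ define

$$H_{j,u}(x)=\log j+\log^+\big(2^{j-u}F(A_{j-u}(x))\big).$$

A pair $(x,y)$ with $3\le y\le k_j$ is *moderate* for $(j,u)$ if

$$\psi(y)H_{j,u}(x)\le\varepsilon k_j/(u+1)^2,\tag{3.4}$$

and *excessive* otherwise. When $j$ is given, observations of block $j-u$ are classified by this rule.

**3.5. Lemma.** *Almost surely, for all large $j$ and every box $B\subset A_j(X)$, the moderate observations in $B$ from blocks $j-u_j,\dots,j$ have response sum at most $2^{j+2}\Lambda(B)+C\varepsilon k_j$.*

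*Proof.* Fix $x,j,u$ and condition on $\mathscr S_{2^{j-u}}$. Then $A=A_{j-u}(x)$ and $H=H_{j,u}(x)$ are fixed, and the observations of block $j-u$ retain their law. On $A$ the moderate responses, if any, form an interval $[3,t]$ with $t\le j^a$.

Apply Lemma 3.2 with $m=2^{j-u}$ and $Z=YI_{[3,t]}(Y)$. The logarithm of $C(1+\rho mF(A))^V$ is at most a constant times $H$. Taking $\beta$ to be a larger constant times $H$ makes the failure probability at most $j^{-3}$. Off that event, (3.4) bounds the contribution of block $j-u$ by

$$2^{j-u+1}\Lambda(B)+C\varepsilon k_j/(u+1)^2.$$

Sum over $u$, and note that $\sum_j(u_j+1)j^{-3}<\infty$. ∎

Given $j$, call a box $B$ *large* if $2^jF(B)\ge j^b$. Let $R_j$ be the union of the boxes of $Q^{(2^{j+1})}$ that are not large. Call $A\in Q^{(2^{j-u})}$ *high* if $2^{j-u}F(A)\ge j^{2b}$. Let $\mathscr E_{j,u}$ be the set of excessive pairs $(x,y)$ such that $A_{j-u}(x)$ is high and $x\in R_j$. Membership in $\mathscr E_{j,u}$ means that the box of $x$ has recently collapsed. The next lemma is the source of the rates (1.1).

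**3.6. Lemma.** *For every training sequence and all $x,y,u$, at most $C_\varepsilon(u+1)^{3p}y^{p-1}$ indices $j$ have $(x,y)\in\mathscr E_{j,u}$.*

*Proof.* The sequence $L_i=-\log F(A_i(x))$ is nonnegative and nondecreasing. Suppose $(x,y)\in\mathscr E_{j,u}$, and write $H=H_{j,u}(x)$ and $\lambda=\log(2^{j-u}F(A_{j-u}(x)))$. Then $2b\log j\le\lambda\le j$. Since $A_{j+1}(x)$ is not large,

$$L_{j-u}\le j,\qquad H\le2\lambda\le2j,\qquad L_{j+1}-L_{j-u}\ge\lambda-b\log j\ge H/4.$$

Excessiveness says that $H>k_j/\Theta$, where $\Theta=(u+1)^2\psi(y)/\varepsilon$.

Consider such indices $j$ in $[J,2J)$, where $J=2^s$. If there are any, then

$$k_J/J\le4\Theta\quad\text{and}\quad k_{2J}\ge y.$$

Within one residue class modulo $u+1$, the intervals $[j-u,j+1]$ do not overlap. Across each of them $L$ increases by at least $k_J/(4\Theta)$, and $L\le2J$ at the start of the last. The class thus contains at most $1+8J\Theta/k_J\le12J\Theta/k_J$ indices. The total count is therefore at most

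$$12(u+1)\,\Theta\sum J/k_J,$$

where the sum is over those $J=2^s$ that satisfy the two displayed constraints.

If $p<2$, the second constraint gives $J\ge y^{p-1}/2$. The sum is geometric and at most $Cy^{p-2}$, which proves the claim.

If $p\ge2$, put $M=\Theta\log(8\Theta)$, so that $M\le C_\varepsilon(u+1)^3y$. For $p=2$ the first constraint gives $s\le C\Theta$, and $\Theta\sum J/k_J\le C\Theta\sum1/s\le CM$. For $p>2$ it gives $s\le CM^{p-1}$, and

$$\Theta\sum J/k_J\le C\Theta\sum_{s\le CM^{p-1}}\frac{\log s}{s^{1/(p-1)}}\le C\Theta M^{p-2}\log(8\Theta)=CM^{p-1}.$$

The claim follows in both cases. ∎

**3.7. Lemma.** *Let $\nu_j$ put mass $Y_l$ at $X_l$ for each excessive observation from blocks $j-u_j,\dots,j$ with $X_l\in R_j$. Then $(\nu_j)$ is negligible.*

*Proof.* First consider observations of block $j-u$ whose box in $Q^{(2^{j-u})}$ is not high. There $H_{j,u}\le(2b+1)\log j$, so an excessive $y$ satisfies

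$$y\ge\psi(y)>\frac{c\varepsilon k_j}{(u+1)^2\log j}\ge\sqrt j$$

for large $j$. Hence $y=\psi(y)\log y>c\varepsilon k_j/(u+1)^2$. Apart from finitely many $j$, the expected contribution of these observations to $\sum_j2^{-j}\nu_j(\mathbb R^d)$ is at most

$$\sum_u2^{-u}\sum_jE\{Y;\,Y>c\varepsilon k_j/(u+1)^2\}\le C_\varepsilon E\{Y^p\}\sum_u2^{-u}(u+1)^{2p-2}<\infty.$$

Now let $A$ be high. The excessive responses on $A$ form an interval in $[0,k_j]$. The set $A\cap R_j$ is $A$ with the large boxes of $Q^{(2^{j+1})}$ removed. As $A$ varies, the high boxes and the removed boxes number at most $2^{j+1}j^{-b}$ in all, and their probabilities sum to at most $2$.

Apply (2.7) to each of these boxes, with the interval belonging to $A$, at sample sizes $2^{j-u}$ and $2^{j-u+1}$. By the Cauchy–Schwarz inequality the errors sum to at most $Ck_j2^jj^{(1-b)/2}\le C2^jj^{-3}$. So almost surely, for large $j$, the contribution of block $j-u$ from high boxes to $2^{-j}\nu_j(\mathbb R^d)$ is at most

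$$2^{-u}\int_{\mathscr E_{j,u}}y\,dP_{X,Y}(x,y)+Cj^{-3}.$$

The last term is summable over $j$ and $u\le u_j$. By Lemma 3.6, the first terms sum to at most $C_\varepsilon E\{Y^p\}\sum_u2^{-u}(u+1)^{3p}$. ∎

**3.8. Lemma.** *Almost surely,*

$$\limsup_n\frac{S_n(B_n(X))}{nF(B_n(X))+k(n)}\le4E\{Y^p\mid X\}.$$

*Proof.* Let $n$ lie in block $j$ and put $B=B_n(X)$. We bound $S_{2^{j+1}}(B)$, which is at least $S_n(B)$.

The observations $l\le2^{j+1}$ with $Y_l>k_j$ or $l\le2^{j-u_j}$, weighted by their responses, form a negligible sequence, because

$$\sum_j\big(2E\{Y;Y>k_j\}+j^{-2}E\{Y\}\big)<\infty.$$

By Lemma 2.5 they contribute $o(2^jF(B))$.

If $B$ is large, (2.7) bounds the remaining contribution by $2^{j+1}\Lambda(B)+o(2^jF(B))$. If $B$ is not large, then $B\subset R_j$ and $B\subset A_j(X)$. Lemmas 3.5, 3.7, and 2.5 then bound the remaining contribution by

$$2^{j+2}\Lambda(B)+C\varepsilon k_j+o(2^jF(B)).$$

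Now use $2^j<n$, $k_j=O(k(n))$, and Lemma 2.4, and let $\varepsilon\to0$. ∎

*Proof of Theorem 3.1.* It is enough to prove (2.8) for $Y\ge0$. Fix an integer $M\ge3$. Since $k(n)/\log n\to\infty$, (2.7) gives (2.8) for $YI_{[0,M]}(Y)$. Apply Lemmas 3.8 and 2.4 to $YI_{(M,\infty)}(Y)$. We obtain, with $B=B_n(X)$,

$$\limsup_n\frac{|S_n(B)-n\mu(B)|}{nF(B)+k(n)}\le4E\{Y^pI_{(M,\infty)}(Y)\mid X\}.$$

The right side tends almost surely to $0$ as $M\to\infty$. Lemma 2.9 completes the proof. ∎

## 4. Almost Sure Convergence for Basic Boxes

For basic boxes, far fewer than $\log n$ observations can suffice. In this section $k_j=k(2^j)$.

**4.1. Theorem.** *Assume that the scheme is admissible, that all its boxes are basic, and that*

(4.2) *$k_j/\log j$ is eventually nondecreasing and tends to $\infty$;*

(4.3) *$\sum_jE\{|Y|;\,|Y|>\varepsilon k_j\}<\infty$ for every $\varepsilon>0$.*

*Then $\hat h_n(X)$ tends to $h(X)$ almost surely.*

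Condition (4.2) is the $\log\log n$ growth familiar from Devroye's theorem on nearest neighbors with bounded responses [8]. Taking $k(n)=c(\log n)^{1/(p-1)}$ or $k(n)=cn^\beta$ gives the following.

**4.4. Corollary.** *For an admissible scheme of basic boxes, $\hat h_n(X)\to h(X)$ almost surely in each of these cases:*

(i) *$E\{|Y|^p\}<\infty$ for some $p>1$, and $\liminf k(n)/(\log n)^{1/(p-1)}>0$;*

(ii) *$E\{|Y|\log^+|Y|\}<\infty$, and $\liminf k(n)/n^\beta>0$ for some $\beta>0$.*

We prove (2.8) for $Y\ge0$. On an enlarged probability space, write each coordinate of $X$ and of the $X_l$ as the marginal quantile function of a uniform variable. Inverse images of basic boxes under this map are basic, nesting is preserved, and (2.8) is unchanged. So we may assume that $F$ has uniform marginals on $(0,1)^d$.

Fix $\varepsilon\in(0,1)$, and let $k_j/\log j$ be nondecreasing for $j\ge j_0\ge2$. Put

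$$\ell(y)=\min\{j\ge j_0:y\le\varepsilon k_j\},\qquad W=1+Y\ell(Y),\qquad\Lambda(B)=E\{WI_B(X)\}.$$

By (4.3), $W$ is integrable. Lemma 2.4, applied before the change of variables, gives $\Lambda(B_n(X))=O(F(B_n(X)))$ almost surely.

Approximation of tree cells by a finite family of rectangles is used by Wager and Walther [14]. Here disjointness makes the family needed at a typical point polylogarithmic in $n$, for any $F$.

**4.5. Lemma.** *There are $c_0=c_0(d)$ and, for almost every $x$ and all large $j$, nonrandom families $\mathscr C_j(x)$ of at most $j^{c_0}$ basic boxes with the following property. Almost surely, for all large $j$, every $B=B_n(X)$ with $F(B)\ge4^{-j}$ satisfies*

$$B^-\subset B\subset B^+,\qquad\Lambda(B^+\setminus B^-)\le F(B)/j$$

*for some $B^-,B^+\in\mathscr C_j(X)$.*

*Proof.* Let $\mathscr G_j$ consist of the products of closed dyadic subintervals of $[0,1]$, each of length at least $4^{-j}$. Almost every $x$ lies in exactly $(2j+1)^d$ of them, so $\sum_{G\in\mathscr G_j}\Lambda(G)=(2j+1)^dE\{W\}$.

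If $F(B)\ge4^{-j}$, every side of $B$ has length at least $4^{-j}$. Let $G(B)\in\mathscr G_j$ be the product of the smallest closed dyadic intervals containing the sides. By minimality, $B$ contains the center of $G(B)$. Disjoint boxes therefore have different $G(B)$.

Call such a box *thin* if $\Lambda(G(B))>j^{d+2}F(B)$. The maximal thin boxes of $\bigcup_nQ^{(n)}$ are disjoint, so their union has probability at most $j^{-d-2}(2j+1)^dE\{W\}$. This is summable. Hence almost surely $X$ lies in no thin box of the scheme when $j$ is large.

The marginals of $\Lambda$ are continuous. Along each axis, cut each $G\in\mathscr G_j$ into $2dj^{d+3}$ slabs of equal $\Lambda$-measure. Let $\mathscr C_j(x)$ contain the empty set and all open and closed boxes of the resulting grids, for those $G$ that contain $x$. Its size is polynomial in $j$. A box $B$ that is not thin lies between two grid boxes in $G(B)$ whose difference is covered by $2d$ slabs. That difference has $\Lambda$-measure at most $j^{-d-3}\Lambda(G(B))\le F(B)/j$. ∎

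*Proof of Theorem 4.1.* Let $n$ lie in block $j$ and put $B=B_n(X)$.

The measures $j^{-2}\sum_{l\le2^{j+1}}\delta_{X_l}$ are negligible. By Lemma 2.5, for large $j$, if $F(B)<4^{-j}$ then $B$ contains none of $X_1,\dots,X_n$. In that case $S_n(B)=0$ and $n\mu(B)=O(2^{-j})$. So assume $F(B)\ge4^{-j}$.

By (4.3) and Lemma 2.5, responses above $\varepsilon k_j$ contribute $o(nF(B))$ to $S_n(B)$. They contribute at most $n\Lambda(B)/j=o(nF(B))$ to $n\mu(B)$.

It remains to treat $Z=YI_{[0,\varepsilon k_j]}(Y)$. Put $\theta=\log j/(2\varepsilon k_j)$. For $y\le\varepsilon k_j$ we have $\ell(y)\le j$, so (4.2) gives $\theta y\le\frac12\log\ell(y)$. Since $\theta\to0$ as $j\to\infty$, and $\ell(y)\to\infty$ as $y\to\infty$,

$$\eta_j=\sup_{0\le y\le\varepsilon k_j}\frac{e^{\theta y}-1}{\ell(y)}\to0.$$

For $z\ge0$ we have $e^{\pm z}-1\mp z\le z(e^z-1)$. Hence, for a fixed box $A$, the centered variable $ZI_A(X)-E\{ZI_A(X)\}$ has logarithmic moment generating function at most $\theta\eta_j\Lambda(A)$ at $\pm\theta$. By Doob's inequality, with probability at least $1-2j^{-c_0-2}$,

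$$\max_{m\le2^{j+1}}\Big|\sum_{l\le m}Z_lI_A(X_l)-mE\{ZI_A(X)\}\Big|\le2^{j+1}\eta_j\Lambda(A)+2(c_0+2)\varepsilon k_j.$$

Almost surely this holds for all large $j$ and all $A\in\mathscr C_j(X)$. Apply it to $B^-$ and $B^+$ of Lemma 4.5, and use $0\le Z\le W$. The result is

$$\Big|\sum_{l\le n}Z_lI_B(X_l)-nE\{ZI_B(X)\}\Big|\le o(nF(B))+2(c_0+2)\varepsilon k(n).$$

As $\varepsilon$ is arbitrary, (2.8) holds, and Lemma 2.9 applies. ∎

## 5. Counterexamples on the Line

The examples here and in Section 6 extend to higher dimensions by adding constant coordinates to $X$. Put $v(t)=\#\{j\ge1:k(2^j)\le t\le2^j\}$.

**5.1. Theorem.** *Suppose that $k(n)/n$ is nonincreasing and tends to $0$, and that $k(n)/\log\log n\to\infty$. Let $\Phi(0)=0$, $\Phi(t)\ge t$, and*

$$\liminf_{t\to\infty}\Phi(t)/(t\,v(t))=0.$$

*Then there are a uniform $X$ on $(0,1]$, an independent $Y\ge0$ with $E\{\Phi(Y)\}<\infty$, and an admissible nonrandom scheme of intervals such that $\limsup\hat h_n(X)>h(X)$ almost surely.*

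*Proof.* Choose $t_m\uparrow\infty$, with $t_1\ge2$, such that $\sum_m\Phi(t_m)/(t_mv(t_m))\le1/100$. Then $v(t_m)\to\infty$. The integers counted by $v(t_m)$ form an interval starting at $\lceil\log_2t_m\rceil$. Let $\mathscr J_m$ consist of the largest $N_m=\lceil v(t_m)/2\rceil$ of them.

Let $T_m$ be the power of two in $[t_m,2t_m)$. For $j\in\mathscr J_m$ put $\ell_j=2T_m2^{-j}$, which is at most $2^{1-\lfloor v(t_m)/2\rfloor}$. After passing to a subsequence, the sets $\mathscr J_m$ follow one another and $\ell_j$ decreases to $0$ along their union.

At each such time $2^j$, divide $(0,1]$ into dyadic intervals of length $\ell_j$. Keep this partition until the next such time. Then (2.1) and (2.2) hold. Let $P(Y=t_m)=1/(t_mN_m)$, and let $Y=0$ otherwise. Then $h\equiv E\{Y\}\le E\{\Phi(Y)\}\le1/50$.

Fix $x$, and let $B$ be its interval of length $\ell_j$. For $n\ge2^j$ we have $k(n)\le n2^{-j}k(2^j)\le n\ell_j/2$. Chernoff's bound for the reversed martingale $\hat F_n(B)$ gives

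$$P\Big(\sup_{n\ge2^j}|\hat F_n(B)-\ell_j|>\ell_j/2\Big)\le2e^{-c2^j\ell_j}\le2e^{-ck(2^j)}.$$

This is summable in $j$. So (2.3) holds, and eventually $B$ holds at most $6t_m$ observations at time $2^j$.

For $j\in\mathscr J_m$, consider the event that some observation of block $j-1$ has $X_l\in B$ and $Y_l=t_m$. Its probability is at least $1-e^{-1/N_m}\ge1/(2N_m)$. These events are independent and their probabilities have infinite sum. Hence $\limsup\hat h_n(x)\ge1/6$ almost surely. ∎

**5.2. Corollary.** *In each of the following cases there are a law of $(X,Y)$ with the stated moment finite and an admissible scheme of intervals for which $\hat h_n(X)$ almost surely fails to tend to $h(X)$:*

(i) *$p>1$ and $k(n)=o((\log n)^{1/(p-1)})$, with the moment $E\{|Y|^p\}$;*

(ii) *$k(n)=n^\beta$, $0<\beta<1$, with the moment $E\{\Phi(|Y|)\}$, for any $\Phi\ge0$ with $\Phi(0)=0$ and $\Phi(t)=o(t\log t)$;*

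(iii) *$k(n)=o(n)$, with the moment $E\{|Y|\}$.*

*Proof.* We are free to increase $k$ and $\Phi$; in particular we may assume $\Phi(t)\ge t$. In (i) and (iii), first arrange that $k(n)\ge(\log\log n)^2$ for large $n$, and then replace $k(n)$ by $\sup_{m\ge n}nk(m)/m$. This preserves monotonicity and the assumed order bound, and Theorem 5.1 becomes applicable.

In (i), $t=k(2^j)$ has $v(t)\ge j-\log_2t$ for large $j$, so $t^{p-1}/v(t)\to0$ along these $t$. In (ii), $v(t)$ is of order $\log t$. In (iii), $v(t)\to\infty$. ∎

Thus Corollary 4.4 is sharp, and so is Theorem 3.1 for $p<2$.

## 6. Oblique Boxes Require the Iterated Logarithms

**6.1. Theorem.** *Let $p\ge2$, $d\ge3$, $d_1\ge12$, and $k(n)=o(\kappa_p(n))$. There are independent $X$ and $Y\ge0$ with $E\{Y^p\}<\infty$, and an admissible scheme, such that $\limsup\hat h_n(X)>h(X)$ almost surely.*

The boxes will be thin tubes around segments. Some tubes must collect large responses, and nearly all remaining points must also lie in tubes, so that (2.3) holds. The next lemma provides such packings. Projecting the lines of a high-dimensional grid is an idea used by Alon [2]. The random process is a continuous-time version of Rödl's nibble [13], with equalizing deletions in the manner of Kahn [10]. We give the proof because the number of points per line grows.

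**6.2. Lemma.** *For all large integers $N$ and all integers $r\ge N$ there is a set $\Gamma\subset\mathbb R^3$, with $r\le|\Gamma|\le N^{11r}$, that has the following property. Mark its points independently with probability $1/N$. Using auxiliary randomization, one can then choose disjoint closed segments with endpoints in $\Gamma$ such that*

(i) *each contains exactly $r$ points of $\Gamma$, all marked or all unmarked;*

(ii) *the expected fraction of $\Gamma$ left uncovered is at most $N^{-2}$.*

*Proof. The grid.* Put $\ell=\lceil8\log_2r\rceil$, $w=\lceil N^{5r/\ell}\rceil$, $q=w^2$, and $\Delta=w^\ell\ge N^{5r}$. For large $N$ we have $w\ge r^5$, and the set

$$\Gamma_0=\{0,\dots,r-1\}\times\{0,\dots,q-1\}^\ell$$

has at most $N^{11r}$ points. A *line* is a set $\{(i,\alpha+iv\bmod q):0\le i<r\}$ with $\alpha\in\{0,\dots,q-1\}^\ell$ and $v\in\{0,\dots,w-1\}^\ell$. Each point lies on $\Delta$ lines. Two points lie on at most one line, because $rw<q$.

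A line is *straight* if no reduction modulo $q$ occurs. It is then the trace on $\Gamma_0$ of a segment. Every point of a line that is not straight has a coordinate within $rw$ of $0$ or $q$. Such points make up at most a fraction $2\ell rw/q\le r^{-3}$ of $\Gamma_0$.

Say that two disjoint straight lines $(\alpha,v)$ and $(\alpha',v')$ *cross* if their segments meet. Then $v\ne v'$ and $\alpha'-\alpha=z(v-v')$ for a noninteger $z\in(0,r)$. So the greatest common divisor $g$ of the coordinates of $v-v'$ lies in $[2,w]$, and $gz$ is an integer. Given $(\alpha,v)$ and $g$, there are at most $\lceil w/g\rceil^\ell\le\Delta g^{-\ell/2}$ choices of $v'$, and then at most $rg$ choices of $\alpha'$. Each line therefore crosses at most

$$r\Delta\sum_{g\ge2}g^{1-\ell/2}\le8r^{-3}\Delta$$

others.

*The process.* Give marked points type $1$ and the others type $0$, and put $\pi_1=1/N$, $\pi_0=1-1/N$. Let $\eta=N^{-3}$ and $T=3\log N$. For $0\le s\le T$ put

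$$u_\sigma(s)=\pi_\sigma e^{-s}\ge N^{-4},\qquad\Delta_\sigma(s)=(1+\eta)\Delta u_\sigma(s)^{r-1}\ge N^r.$$

At time $0$ all points are alive. A line is *available* if its points are alive and of one type $\sigma$. An available line is *blocked* if one of its points lies on more than $\Delta_\sigma(s)$ available lines.

Each available, unblocked line is selected at rate $1/\Delta_\sigma(s)$, whereupon its points die. This kills each live point at rate at most $1$. In addition, let each live point die alone at the rate that brings its total death rate to exactly $1$.

Among $m$ live points, the first death occurs at a rate between $m-m^2N^{-r}$ and $m$, since two points share at most one line. Put $\xi=\exp(9r^2TN^{-r})-1$. Given the state at time $s$, any $m\le3r$ live points therefore all survive to time $s'$ with probability between

$$e^{-m(s'-s)}\quad\text{and}\quad(1+\xi)e^{-m(s'-s)}.\tag{6.3}$$

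*Coverage.* Condition on a given line being available with type $\sigma$ at time $s$. Let $Z$ count the other available lines through one of its points, and put $\lambda=(\Delta-1)u_\sigma(s)^{r-1}\ge N^r$. Apply (6.3) from time $0$ to one, two, and three concurrent lines. This gives

$$|E\{Z\}-\lambda|\le\xi\lambda,\qquad E\{Z(Z-1)\}\le(1+\xi)\lambda^2,$$

and hence $E\{(Z-\lambda)^2\}\le3\xi\lambda^2+2\lambda$. Blocking at this point requires $Z-\lambda>\eta\lambda/2$. So the conditional probability that the line is blocked is at most $4r\eta^{-2}(3\xi+2N^{-r})$. This is at most $\eta$ for large $N$, uniformly in $r\ge N$.

Each line is therefore selected with probability at least

$$\sum_\sigma\int_0^T\frac{(1-\eta)u_\sigma(s)^r}{\Delta_\sigma(s)}\,ds=\frac{(1-\eta)^2}{(1+\eta)\Delta}\ge\frac{1-3\eta}{\Delta}.$$

Selected lines are disjoint, so each point is covered with probability at least $1-3\eta$.

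*Crossings.* Apply (6.3) up to the first selection time, and again between the two selection times. It follows that two disjoint lines are both selected with probability at most

$$2(1+\xi)^2\Big(\sum_\sigma\int_0^T\frac{u_\sigma(s)^r}{\Delta_\sigma(s)}\,ds\Big)^2\le\frac8{\Delta^2}.$$

There are $|\Gamma_0|\Delta/r$ lines. Hence the expected fraction of points on selected lines that cross another selected line is at most $64r^{-3}$. Discard those lines, and also the lines that are not straight. The expected uncovered fraction is at most $68N^{-3}\le N^{-2}$.

*Projection.* If two segments or points are disjoint, their difference set avoids $0$ and spans a subspace of dimension at most $3$. Almost every linear map into $\mathbb R^3$ is injective on that subspace. Only finitely many pairs are involved, so one map preserves all these disjointness relations. Let $\Gamma$ be the image of $\Gamma_0$. ∎

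*Proof of Theorem 6.1.* Take $d=3$.

*Parameters.* The construction runs in epochs $m=1,2,\dots$. In epoch $m$ put $\varepsilon=2^{-m}$, and let $N=N_m$ be a sufficiently large integer, chosen after the earlier epochs. With a constant $C_1=C_1(p)$, define $t=t_m$ and $J_0<\dots<J_N$ by

$$t=\lceil C_1\varepsilon N^{1/(p-1)}\rceil,\qquad J_i=\begin{cases}\exp\big\{\sqrt N\,(1+\frac{\log N}{4N})^i\big\},&p=2,\\2^{N+i},&p>2.\end{cases}$$

For $1\le i\le N$ put $r_i=\lceil\varepsilon K_p(J_i)/t\rceil$. If $C_1$ and then $N$ are large enough,

$$r_i\ge N,\qquad11r_i\log N\le J_i-J_{i-1},\qquad t^{p-1}/N\le(2C_1\varepsilon)^{p-1}.\tag{6.4}$$

The first and last inequalities are immediate. For the middle one, note that $r_i\le2K_p(J_i)/(C_1N^{1/(p-1)})$. When $p=2$ we have $\log J_i\le N^{3/4}$, so $\log J_i-\log J_{i-1}\le1$ and

$$J_i-J_{i-1}\ge J_i\log J_i\,\log N/(16N).$$

When $p>2$ we have $K_p(J_i)\le CJ_iN^{1/(p-1)}/\log N$ and $J_i-J_{i-1}=J_i/2$. The middle inequality follows in both cases.

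Epoch $m$ has the $N$ stages $i=1,\dots,N$. Number all stages consecutively by $g=1,2,\dots$. Let $\Gamma_g$ be the set of Lemma 6.2 for $N$ and $r=r_i$. Put

$$G_g=\prod_{g'\le g}|\Gamma_{g'}|,\qquad n_g=2tG_g,\qquad n_0=0.$$

Choose the $N_m$ so large that $t_m$ strictly increases and $\sum1/N_m\le1/20$. Require also that $2t$ times the last value of $G$ in the previous epoch be at most $e^{J_0}$. Then $n_g\ge4n_{g-1}$, and (6.4) gives $\log n_g\le J_i$.

For large $N$ we also have $k(n)\le\varepsilon\kappa_p(n)$ for $n\ge n_g$, and $\varepsilon K_p(J_i)/J_i\ge m$. Since $rt\ge\varepsilon K_p(J_i)$, and both $\kappa_p(n)/n$ and $(\log n)/n$ eventually decrease,

$$rt\,n/n_g\ge\max(k(n),\,m\log n)\qquad\text{for }n\ge n_g.\tag{6.5}$$

*The law of $(X,Y)$.* Let $P(Y=t_m)=-t_m^{-1}\log(1-1/N_m)$, and let $Y=0$ otherwise. Then $E\{Y\}\le1/10$, and $E\{Y^p\}<\infty$ by (6.4).

The cube of generation $0$ is $[0,1]^3$. In the interior of each cube of generation $g-1$, place a scaled copy of $\Gamma_g$. Surround its points by equal closed cubes of generation $g$, lying inside the parent and at most half as wide. A *tube* is the convex hull of two of these cubes. It is the Minkowski sum of a segment and a cube, so it has at most twelve faces. Take the cubes so small that disjoint segments or points of $\Gamma_g$ yield disjoint tubes or cubes.

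Let $F$ give mass $1/G_g$ to every cube of generation $g$, and let $X$ be independent of $Y$. The successive positions of the cubes of $X$ within their parents are independent and uniform.

*The scheme.* At stage $g$ draw an independent Poisson variable with mean $tG_g$, and examine that many observations following number $n_{g-1}$. If more than $n_g-n_{g-1}$ are called for, take the rest from an auxiliary independent sequence. Since $n_g-n_{g-1}\ge\frac32tG_g$, this almost surely happens only finitely often.

Mark a cube of generation $g$ if it contains an examined observation with response $t$. The marks are independent, within and across stages, and each has probability $1/N$. Apply Lemma 6.2 in every parent cube.

Begin with a partition into $[0,1]^3$ and six outside boxes, and change it only at the times $n_g$. The boxes of positive probability in $Q^{(n_g)}$ are the tubes around the chosen segments and the uncovered cubes of generation $g$. Each lies in a box of the preceding partition. Triangulate that box compatibly with the new tubes and cubes, and divide its remainder into relatively open simplices. These are $F$-null boxes, each defined by at most six inequalities. Keep all earlier null boxes. Then (2.1) and (2.2) hold.

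*Conclusion.* At a stage of epoch $m$, the point $X$ lies in an uncovered cube with probability at most $N_m^{-2}$. The epoch has $N_m$ stages, so almost surely $X$ lies in a tube at all late stages.

A tube $B$ of stage $g$ has $nF(B)=2rt\,n/n_g$. By (6.5) and Theorem 2.6, almost surely, for all large $g$ and all $n\ge n_g$,

$$rt\,n/n_g\le n\hat F_n(B)\le3rt\,n/n_g.$$

This proves (2.3).

Given the earlier stages and the parent cube of $X$, the probability that $X$ lies in a marked tube at stage $g$ is at least $N^{-1}-N^{-2}$. These bounds have infinite sum. By the conditional Borel–Cantelli lemma, the event occurs infinitely often. A marked tube at a late stage has response sum at least $rt$ at time $n_g$. Therefore

$$\limsup_n\hat h_n(X)\ge\tfrac13>\tfrac1{10}\ge h(X)\quad\text{almost surely.}$$

By Fubini's theorem the auxiliary randomization can be fixed at a value for which this and (2.3) remain almost sure. The scheme then depends only on the training sample. ∎

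The law of $X$ in this example is singular. Its partitions satisfy the hypotheses of [9, Theorem 3.6], but we do not claim that they arise from binary splits by hyperplanes. For oblique boxes with $p\ge2$ and either $d=2$ or $d_1<12$, we have not determined the exact order of $k(n)$. There Corollary 5.2 and Theorem 3.1 place it between $(\log n)^{1/(p-1)}$ and $\kappa_p(n)$.
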